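# A Counting Proof of the Validity of the Two-Commodity Flow Formulation of the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

The capacitated vehicle routing problem (CVRP) asks for cheapest routes on which a given number of identical vehicles of limited capacity can serve a set of customers from one depot. Baldacci, Hadjiconstantinou, and Mingozzi (2004) based an exact algorithm for the symmetric CVRP on a two-commodity flow formulation with two copies of the depot. We give a shorter proof that, for positive demands and with the two copies identified, the integer solutions of this formulation yield exactly the CVRP solutions, at equal cost. A single counting equation excludes subtours, bounds the vehicle loads, and fixes the number of routes. The same proof shows that the three depot equations of the model can be replaced by one. Two examples show that neither the assumption on the demands nor the identification of the copies can be omitted.

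*Subject classifications:* programming, integer: flow formulations; transportation: vehicle routing.

## Introduction

In the capacitated vehicle routing problem (CVRP), customers with known demands must be divided among the vehicles of a fleet and sequenced on routes of least total cost. An integer programming model of the problem must guarantee that every tour passes through the depot, that no vehicle is overloaded, and that the number of routes is the prescribed one. The models relevant here fall into three groups.

(i) Vehicle flow formulations, such as that of Laporte et al. (1985), impose these properties explicitly, through an exponential family of capacity constraints and a degree equation at the depot.

(ii) One-commodity formulations, which go back to Gavish and Graves (1979), replace the capacity constraints with a flow of goods on directed arcs. Gouveia (1995) shows that such a model implies multistar inequalities by projection.

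(iii) Two-commodity formulations originate with Finke et al. (1984) for the traveling salesman problem. Baldacci et al. (2004) give an undirected version for the CVRP, in which two opposite flows on an edge stand for load and unused capacity. Letchford and Salazar-González (2006) show that it gives the same lower bound and the same multistar inequalities as the one-commodity model. Aksen et al. (2018) compare it computationally with other models of polynomial size.

The result on which the bounds and the algorithm of Baldacci et al. (2004) rest is their Lemma 3, which states that their formulation is valid. Their proof, the only earlier one known to us, reduces the model to one of type (i): it computes the degrees of both depot copies and derives the rounded capacity constraints.

This paper proves the result, for positive demands and with the depot copies identified, without that reduction. If $Q$ is the vehicle capacity, each selected edge hands out $Q$ units of flow to its two ends, and each customer receives $Q$ units plus its demand. It is then enough to count edges.

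The ingredients have precedents. The equation for the flow received by a customer is Equation (63) of Baldacci et al. (2004), who use it for a different purpose, the derivation of their flow inequalities. The construction of flows from routes is also theirs. Comparing what a node set receives with what its edges can hand out is the easy direction of the orientation theorem of Hakimi (1965). Martin (1991) and Cohen (2010) use this device to exclude cycles in linear models. Our contribution is to observe that here the count, kept as an equation, gives all three required properties at once. The proof uses no outside result.

Section 1 defines the problem and the model. The validity theorem and two corollaries are stated in §2, and §3 compares the two proofs. Conclusions follow in §4, and the Appendix contains the proofs.

## 1. The Basic CVRP and Its Two-Commodity Formulation

**Problem Description.** Let $G=(V,E)$ be a simple undirected graph on $V=\{0,1,\dots,n\}$ with edge costs $c_{ij}$. The depot $0$ is adjacent to every node of the customer set $V'=V\setminus\{0\}$. There are $M$ vehicles of capacity $Q>0$, and customer $i$ has demand $q_i>0$. For $S\subseteq V'$ we write $q(S)=\sum_{i\in S}q_i$.

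A *route* is a closed walk $(0,v_1,\dots,v_k,0)$ through $k\geqslant 1$ distinct customers of total demand at most $Q$. A route and its reverse are regarded as the same. Its cost is the sum of the costs of the edges traversed, so $(0,i,0)$ costs $2c_{0i}$. A *CVRP solution* is a set of $M$ routes such that each customer lies on exactly one of them.

**The Formulation.** Form $\bar G=(\bar V,\bar E)$ by adding to $G$ a second depot node $n+1$, joined to each customer $i$ by an edge of cost $c_{i,n+1}=c_{0i}$. Each edge $\{i,j\}\in\bar E$ has one binary variable $\xi_{ij}=\xi_{ji}$ and two flow variables, $x_{ij}$ from $i$ to $j$ and $x_{ji}$ from $j$ to $i$. Sums over $j$ run over the neighbors of the node concerned. The model of Baldacci et al. (2004), numbered (27)–(35) in their paper, is

$$(F)\qquad \text{minimize}\sum_{\{i,j\}\in\bar E}c_{ij}\xi_{ij} \tag{1}$$

subject to

$$\sum_j (x_{ji}-x_{ij})=2q_i\quad\forall i\in V', \tag{2}$$

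$$\sum_j x_{0j}=q(V'), \tag{3}$$

$$\sum_j x_{j0}=MQ-q(V'), \tag{4}$$

$$\sum_j x_{n+1,j}=MQ, \tag{5}$$

$$x_{ij}+x_{ji}=Q\xi_{ij}\quad\forall\{i,j\}\in\bar E, \tag{6}$$

$$\sum_j \xi_{ij}=2\quad\forall i\in V', \tag{7}$$

$$x_{ij}\geqslant 0,\ x_{ji}\geqslant 0\quad\forall\{i,j\}\in\bar E, \tag{8}$$

$$\xi_{ij}\in\{0,1\}\quad\forall\{i,j\}\in\bar E. \tag{9}$$

An edge is *selected* if $\xi_{ij}=1$, and it is a *depot edge* if it is incident to $0$ or $n+1$. A solution of $F$ *represents* a CVRP solution if its selected edges, after $n+1$ is renamed $0$, are the edges traversed by the routes, counted with multiplicity. Renaming changes no edge cost, so the two solutions then have the same cost.

## 2. Validity of the Formulation

**Theorem 1** (Baldacci et al. 2004, Lemma 3). *Let all customer demands be positive. Then*

(A) *every CVRP solution is represented by a solution of* (2)–(9), *and*

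(B) *every solution of* (2)–(9) *represents a CVRP solution.*

**Proof.** Given in the Appendix. □

### 2.1. Consequences of the Proof

The proof needs only the total flow leaving the two depot nodes.

**Corollary 1.** *For positive demands, Theorem 1 remains true when* (3), (4), *and* (5) *are replaced by the single equation*

$$\sum_{j\in V'}(x_{0j}+x_{n+1,j})=MQ+q(V'). \tag{10}$$

**Proof.** Given in the Appendix. □

The separate equations (3)–(5) restrict how the routes are attached to the depot nodes.

**Corollary 2.** *Let all customer demands be positive. In any solution of* (2)–(9), *as many routes have both ends at $0$ as have both ends at $n+1$, and each of the latter has demand exactly $Q$. In particular, if no route has demand $Q$, every route is a path from $0$ to $n+1$ in $\bar G$.*

**Proof.** Given in the Appendix. □

### 2.2. Two Examples

The original lemma says that the two solution sets correspond, without defining the correspondence or stating that demands are positive. The following examples, both with $G$ complete, show why Theorem 1 is explicit on these points. Flows not listed are zero.

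**The depot copies must be identified.** Let $n=4$, $M=2$, $Q=2$, and $q_i=1$ for every customer. Select the triangles on $\{0,1,2\}$ and $\{5,3,4\}$, and put

$$x_{01}=x_{02}=x_{53}=x_{54}=2,\qquad x_{12}=x_{21}=x_{34}=x_{43}=1.$$

Constraints (2)–(9) hold, and the solution represents the routes $(0,1,2,0)$ and $(0,3,4,0)$. Yet no path of selected edges joins $0$ to $n+1=5$. Thus the connectedness of the selected subgraph, asserted in the original proof, holds in general only after the copies are identified.

**Zero demands can produce subtours.** Let $n=4$, $M=1$, $Q=2$, $q_1=1$, and $q_2=q_3=q_4=0$. Select the path $(0,1,5)$ and the triangle on $\{2,3,4\}$. Put $x_{01}=x_{10}=1$ and $x_{51}=2$, and set all six flows on the triangle to $1$. Constraints (2)–(9) hold, although the triangle misses the depot.

## 3. Comparison with the Original Proof

Both proofs use the same flows for part (A). For part (B), Baldacci et al. (2004) take four steps.

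1. They show that each depot node has degree $M$. At node $n+1$ this uses $x_{j,n+1}=0$ for all $j$. That fact is stated without proof and needs a separate flow balance involving (2)–(5) and (8).
2. They sum (2) over an arbitrary customer set $S$ and relax the result to an inequality, by which at least $2q(S)/Q$ selected edges leave $S$.
3. They round this bound to $2\lceil q(S)/Q\rceil$. Integrality alone gives $\lceil 2q(S)/Q\rceil$, so this step also needs the number of selected edges leaving $S$ to be even.
4. They infer the route structure from these capacity constraints and the degrees.

Our proof also sums a customer equation, but only over a component of the selected edges between customers, and it does not relax the result. The resulting Equation (12) rules out a cycle. For a path, it says that the depot nodes send exactly $Q+q(S)$ units to its customers. This one value gives both the capacity bound and the number of routes.

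The proof therefore needs no depot degrees, no statement about the flow into $n+1$, no family of cut inequalities, and no parity or rounding argument. Step 3 of the original proof could be avoided by applying step 2 to components, but step 1 would still be needed to count the routes. That step depends on constraint (4), which our proof of (B) never uses.

## 4. Conclusions

For positive demands, and with the depot copies identified, the validity of the two-commodity formulation follows from counting the flow received by the customers of one component. Under the same conditions, one depot equation is enough for validity. These results concern integer solutions, and we make no claim about the linear relaxation or the computational behavior of the reduced model.

## Appendix

**Proof of Theorem 1.** Under (6) and (7), the inflow and the outflow of a customer add up to $2Q$. Constraint (2), which sets their difference to $2q_i$, is then equivalent to

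$$\sum_j x_{ji}=Q+q_i\quad\forall i\in V'. \tag{11}$$

(A) Write each route as a path $(v_0,v_1,\dots,v_k,v_{k+1})$ with $v_0=0$ and $v_{k+1}=n+1$, and select its edges. For $0\leqslant t\leqslant k$, let $L_t=\sum_{s=t+1}^{k}q_{v_s}\in[0,Q]$, and put

$$x_{v_tv_{t+1}}=L_t,\qquad x_{v_{t+1}v_t}=Q-L_t.$$

Set all other variables to zero. Then (6)–(9) hold. Customer $v_t$ receives $L_{t-1}+(Q-L_t)=Q+q_{v_t}$, which is (11). The route has demand $L_0$ and contributes $L_0$, $Q-L_0$, and $Q$ to the left-hand sides of (3), (4), and (5), respectively. Summing over the $M$ routes gives these three equations.

(B) By (6), (8), and (9), an unselected edge carries no flow, and the two flows on a selected edge are nonnegative with sum $Q$.

Consider the graph on $V'$ formed by the selected edges between customers. By (7), each component is either a cycle that meets no selected depot edge, or a path whose ends are attached to depot nodes by exactly two selected edges. A single customer counts as a path.

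Take a component with customer set $S$ and $e$ edges, and let $d(S)$ be the flow sent to $S$ by the depot nodes. Summing (11) over $S$ gives

$$eQ+d(S)=|S|\,Q+q(S). \tag{12}$$

*No subtours.* A cycle has $e=|S|$ and $d(S)=0$, so (12) would give $q(S)=0$, contrary to the positivity of the demands. Every component is therefore a path. Thus $e=|S|-1$, and (12) becomes

$$d(S)=Q+q(S). \tag{13}$$

*Capacity.* The flow $d(S)$ arrives on two edges, so $d(S)\leqslant 2Q$ and hence $q(S)\leqslant Q$. Once $n+1$ is renamed $0$, the path and its two depot edges form a route.

*Number of routes.* If there are $m$ components, summing (13) shows that the depot nodes send $mQ+q(V')$ in total. By (3) and (5), they send $MQ+q(V')$. Hence $m=M$.

These $M$ routes use every customer and every selected edge exactly once. □

**Proof of Corollary 1.** Equation (10) is the sum of (3) and (5), so it holds for the solution constructed in (A). The proof of (B) uses (3)–(5) only through (10). □

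**Proof of Corollary 2.** Adding (3) and (4) and applying (6) shows that node $0$ meets $M$ selected edges. By Theorem 1 there are $2M$ selected depot edges, so node $n+1$ also meets $M$. A route joining $0$ to $n+1$ contributes one edge to each count. The routes with both ends at $0$ are therefore as numerous as those with both ends at $n+1$.

Node $n+1$ sends at most $Q$ on each of its $M$ selected edges, so by (5) it sends exactly $Q$ on each. A route with customer set $S$ and both ends at $n+1$ thus has $d(S)=2Q$, and (13) gives $q(S)=Q$. □
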